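# Limits of invariance for procedures distinguishing between distribution tail models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much invariance a procedure for distinguishing between tail models can have beyond location and scale. If a location- and scale-free function of an ordered sample is invariant under one further continuous strictly increasing map of an interval, then it is constant, unless that map is fractional linear. In particular, no nonconstant procedure is free of location, scale and powers. Fractional linear invariance is compatible with consistency for Weibull-type against log-Weibull-type tails, but not for the largest classes that are $C$-separable by a von Mises distribution.

For approximate invariance we find the exact trade-off. Consider location- and scale-free procedures of asymptotic level $\alpha$ on Weibull-type tails whose selection probability changes by at most $c|\ln p|/\ln\ln n$ whenever $n$ i.i.d. positive observations are raised to a power $p$. The best asymptotic power they can guarantee against log-Weibull-type tails of index $\vartheta$ is $\min(1,\alpha+c\vartheta)$. A randomized procedure based on four order statistics attains it.

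## 1 Introduction

Most extreme value analyses begin with the choice of a tail model, and this choice should not depend on how the data were recorded. Rodionov [14] proposed a procedure for choosing between two classes of tails that depends on both location and scale. In [15] he gave a scale-free version and then a location- and scale-free one. This article determines where that sequence of improvements ends.

There are two natural candidates for a next step. The first is the power map $x\mapsto x^p$, which preserves the Weibull-type and log-Weibull-type models but changes the Weibull shape. The procedures of [15] depend on this shape, and are calibrated on a chosen "basic" Weibull distribution. A procedure free of location, scale and powers would have the same type I error on all three-parameter Weibull distributions. The second candidate is $x\mapsto x^*-1/x$. Invariance under it would extend a procedure to an unknown finite endpoint $x^*$; finite endpoints are mentioned but not treated in [15].

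Let $X_{(1)}<\dots<X_{(n)}$ be the order statistics of an i.i.d. sample with continuous cdf $F$, and put $\Delta_n=\{x\in\mathbb R^n:x_1<\dots<x_n\}$. A *procedure* for distinguishing a class $A_0$ from a class $A_1$ is a sequence of Borel functions $\varphi_n:\Delta_n\to[0,1]$, giving the probability of selecting $A_1$. It may use the whole sample. Write
$$\beta_n(F)=\mathbb E\,\varphi_n(X_{(1)},\dots,X_{(n)}).$$
The procedure is *consistent* if $\beta_n\to0$ pointwise on $A_0$ and $\beta_n\to1$ pointwise on $A_1$.

We first show that fractional linear maps are the only continuous increasing maps that can be added to location and scale without making a procedure constant. Even these cannot be added to a consistent procedure for the general $C$-separable classes of [15]. We then measure the dependence of $\beta_n$ on powers by its Lipschitz constant in $\ln p$. For location- and scale-free procedures and Weibull-type or log-Weibull-type tails, its critical size is $1/\ln\ln n$, and we find the exact power envelope at that size.

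Section 2 recalls the tail models and discusses earlier work. Exact invariance is classified in Section 3.1, the fractional linear case is studied in Section 3.2, and approximate invariance is the subject of Section 3.3. The proofs are collected in Section 4.

## 2 Tail models and invariant procedures

Let $u_F(t)=\inf\{x:F(x)\ge1-1/t\}$, and put $U_F(s)=u_F(e^s)$. For $F$ with infinite right endpoint, $V_F(s)=\ln U_F(s)$ is defined for large $s$. We use the following classes; the equivalences are standard [5].

- The *Weibull-type* class $\mathcal L_0$: $-\ln(1-F(x))$ is regularly varying with some index $1/\theta>0$. Equivalently, $U_F$ is regularly varying with index $\theta$.
- The *log-Weibull-type* class $\mathcal L_\vartheta$, $\vartheta>0$: $-\ln(1-F(e^x))$ is regularly varying with index $1/\vartheta$. Equivalently, $V_F$ is regularly varying with index $\vartheta$.
- The class $\mathcal{RV}$: $1-F$ is regularly varying with some index $-1/\gamma<0$. Then $V_F(s)\sim\gamma s$, so $\mathcal{RV}\subset\mathcal L_1$.

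In this notation, the condition $C_\delta(F,G)$ of [15] says that
$$V_F(s+(1+\delta)a)-V_F(s)\le V_G(s+a)-V_G(s)$$
for all $a>0$ and all $s$ beyond some $s_0$. Fix a separating cdf $F_0$ with infinite endpoint that satisfies the von Mises condition
$$\frac{(1-F_0(x))F_0''(x)}{F_0'(x)^2}\to-\gamma-1,\qquad x\to\infty, \tag{1}$$
for some real $\gamma$. Among continuous cdfs with infinite endpoint, the largest classes that $F_0$ separates from the right are
$$\hat A_0=\{G:C_0(G,F_0)\},\qquad \hat A_1=\{H:C_\delta(F_0,H)\text{ for some }\delta>0\};$$
see [15, Remark 3].

Existing invariant methods for these models use small groups. Besides [15], there are the scale-free tests of Goegebeur and Guillou [11], and de Valk's estimator of $\vartheta$ from a ratio of log-spacings [8]. Lower bounds for tail estimation, such as [3, 9], do not address the extent of invariance. Fractional linear invariance is familiar in inference for Cauchy models [13, 16].

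The closest precedents of Theorem 1 below are geometric. For a smooth map it can be deduced from Lie's classification of vector fields on the line and the Chow–Rashevskii theorem [6]. Alper [1] classified the transitive groups of increasing homeomorphisms of $\mathbb R$ whose elements are determined by a bounded number of values. Giblin and Markovic [10] classified the transitive groups of orientation-preserving circle homeomorphisms that contain a nonconstant path. It follows from their work that such a group properly containing $PSL(2,\mathbb R)$ is transitive on cyclically ordered $n$-tuples.

The last two results concern globally defined maps. In Theorem 1 only affine invariance is given, and the additional map may be singular and defined on an arbitrarily short interval. Our proof does not use [1] or [10].

## 3 Main results

### 3.1 $g$-freeness. Examples

**Definition 1.** A *transformation* is a continuous strictly increasing real function $g$ on a nondegenerate interval. A function $T$ on $\Delta_n$ is *$g$-free* if
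$$T(g(x_1),\dots,g(x_n))=T(x_1,\dots,x_n)$$
whenever all $x_i$ lie in the domain of $g$. It is *location- and scale-free* if this holds for all increasing affine $g$. It is *Möbius-free* if this holds for all Möbius transformations $g(x)=(ax+b)/(cx+d)$, $ad-bc>0$, on intervals avoiding the pole.

**Theorem 1.** *Let $n\ge2$, and let $T$ be an arbitrary location- and scale-free function on $\Delta_n$. Suppose that $T$ is $g$-free for one transformation $g$ that is not affine.*

*(a) If $g$ is a Möbius transformation, then $T$ is Möbius-free.*

*(b) Otherwise $T$ is constant.*

No smoothness of $g$ or measurability of $T$ is assumed. The hypothesis is invariance of the function $T$ itself, which is stronger than invariance of its distribution.

**Example 1.** Take $g(x)=x^p$ on $(0,\infty)$, for a single positive $p\ne1$. A location- and scale-free procedure that is also $g$-free ignores the data, so its power equals its type I error at every sample size. The same holds for $g=\ln$.

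**Example 2.** Let $T$ be a scale- and power-free function of positive observations. Then $T\circ\exp$ is location- and scale-free, and $y\mapsto\ln(e^y+b)$ is not Möbius for $b\neq0$. Hence a nonconstant $T$ of this kind is not invariant under even one nonzero shift.

**Example 3.** The logarithmic cross-ratio
$$\chi(x_1,x_2,x_3,x_4)=\ln\frac{(x_3-x_1)(x_4-x_2)}{(x_2-x_1)(x_4-x_3)} \tag{2}$$
is positive, nonconstant and Möbius-free on $\Delta_4$. So the exception in Theorem 1 is necessary.

### 3.2 Möbius-free model selection

For a class $A$, let $A^*$ consist of the laws of $x^*-1/Y$, where $x^*\in\mathbb R$ is arbitrary and $Y$ is positive with cdf in $A$. This is the usual finite-endpoint counterpart of $A$, with the endpoint unknown. A Möbius-free procedure that is consistent for $A_0,A_1$ is also consistent for $A_0^*,A_1^*$.

**Theorem 2.** *Let $F_0$ have infinite endpoint and satisfy (1).*

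*(a) There is a consistent location- and scale-free procedure for $\hat A_0,\hat A_1$.*

*(b) Let $A_0\subset\hat A_0$. Suppose there is a function $L(s)\to\infty$ such that every $G\in A_0$ eventually satisfies $V_G\ge L$. Then there is a consistent Möbius-free procedure for $A_0,\hat A_1$.*

*(c) Let a location- and scale-free procedure satisfy $\beta_n\to1$ on $\hat A_1$. Suppose that for infinitely many $n$, the function $\varphi_n$ is $g_n$-free for some non-affine transformation $g_n$. Then $\limsup_n\beta_n(G)=1$ for some $G\in\hat A_0$.*

*(d) If any procedure, invariant or not, satisfies $\beta_n\to1$ on $\hat A_1^*$, then $\limsup_n\beta_n(G)=1$ for some $G\in\hat A_0^*$.*

Thus for the classes $\hat A_0,\hat A_1$, location and scale invariance cannot be enlarged by a single transformation. By (d), $C$-separability alone does not suffice at an unknown finite endpoint. Part (b) gives an additional assumption that does.

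**Remark 1.** A statement like (a) is made in [15] for a statistic built from the $2k+1$ largest observations. We do not rely on it, because the comparison of spacings in the proof of Theorem 6 there appears to be reversed. Our proof uses a different statistic, centred at a central order statistic as in [2].

### 3.3 Approximately power-free model selection

Let $F^{(p)}$ be the cdf of $X^p$ when $X>0$ has cdf $F$.

**Definition 2.** The *sensitivity to powers* of a procedure is
$$\varepsilon_n=\sup_{F,\,p}\frac{|\beta_n(F^{(p)})-\beta_n(F)|}{|\ln p|}\in[0,\infty],$$
where $F$ ranges over continuous cdfs with $F(0)=0$, and $p>0$, $p\ne1$.

Write $X[s]=X_{(n-\lfloor ne^{-s}\rfloor)}$ and $s_n=\frac15\ln n$. For $n\ge32$ define the Möbius-free statistic
$$\hat\vartheta_n=\frac{\ln\chi\big(X[s_n],X[2s_n],X[3s_n],X[4s_n]\big)}{\ln\ln n}.$$
Order statistics at such levels were used in [8]. Let $[x]_0^1$ denote $x$ truncated to $[0,1]$.

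**Theorem 3.** *Let $0\le\vartheta_0<\vartheta_1$, $\alpha\in[0,1)$ and $c\in[0,\infty)$.*

*(a) Suppose that a location- and scale-free procedure satisfies*
$$\limsup_n\beta_n(G)\le\alpha\ \text{ for all }G\in\mathcal L_{\vartheta_0},\qquad \liminf_n\,\varepsilon_n\ln\ln n\le c.$$
*Then there is $H\in\mathcal L_{\vartheta_1}$, depending on the procedure, such that*
$$\liminf_n\beta_n(H)\le\alpha+c(\vartheta_1-\vartheta_0).$$
*If $\vartheta_1=1$, then $H$ can be taken in $\mathcal{RV}$.*

*(b) The Möbius-free procedure $\varphi_n=[\alpha+c(\hat\vartheta_n-\vartheta_0)]_0^1$ has $\varepsilon_n\le c/\ln\ln n$. For every $\vartheta\ge0$ and $F\in\mathcal L_\vartheta$,*
$$\beta_n(F)\to[\alpha+c(\vartheta-\vartheta_0)]_0^1 .$$

So one procedure attains the bound in (a) for all $\vartheta_1$ at once, without smoothness or second-order assumptions.

**Corollary 4.** *Let $e_n>0$, and let $(A_0,A_1)$ be either of the pairs*
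$$\Big(\mathcal L_0,\ \bigcup_{\vartheta>0}\mathcal L_\vartheta\Big),\qquad\Big(\bigcup_{0<\vartheta<1}\mathcal L_\vartheta,\ \mathcal{RV}\Big).$$
*A consistent location- and scale-free procedure with $\varepsilon_n\le e_n$ for all large $n$ exists if and only if $e_n\ln\ln n\to\infty$. It can then be taken Möbius-free.*

These are the two problems studied numerically in [15].

**Remark 2.** The bound is caused by location invariance. The ratio
$$\frac{\ln(X[4s_n]/X[2s_n])}{\ln(X[2s_n]/X[s_n])},$$
of the type considered in [8], is scale- and power-free and tends to $2^\vartheta$ in probability on $\mathcal L_\vartheta$. It therefore distinguishes $\mathcal L_{\vartheta_0}$ from $\mathcal L_{\vartheta_1}$ consistently with $\varepsilon_n=0$.

**Remark 3.** The proof of Theorem 3(a) uses only the affine invariance of $\beta_n$, not that of $\varphi_n$. The procedure in (b) converges slowly. Its purpose is to show that the bound is exact, and we make no claim about its finite-sample performance.

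## 4 Proofs

### 4.1 Proof of Theorem 1

Let $\Gamma$ be the set of transformations $h$ for which $T$ is $h$-free. It contains the increasing affine maps and is closed under restriction, inversion and composition where defined.

**Part (a).** Fix $x\in\Delta_n$ and put $K=[x_1,x_n]$. Two Möbius transformations with the same pole differ by an affine map on the left. Hence $T(Mx)$ depends only on the pole of $M$, which ranges over the connected set $(\mathbb R\cup\{\infty\})\setminus K$.

Given $M$, choose an increasing affine $B$ that sends $M(K)$ into the interior of the domain of $g$, and put $k=g\circ B$. For small $|t|$, the map $h_t=k^{-1}\circ(k+t)$ belongs to $\Gamma$ on $M(K)$. The pole of $h_t\circ M$ is $M^{-1}k^{-1}(k(\infty)-t)$. Since $k$ is not affine, $k(\infty)$ is finite, and these poles fill a neighbourhood of the pole of $M$. Thus $T(Mx)$ is locally constant in the pole, and so equals $T(x)$.

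**Part (b).** Assume for the rest of this subsection that $T$ is not constant. We must show that every $g\in\Gamma$ is Möbius.

A *deformation* of a compact interval $K$ is a continuous map $(t,x)\mapsto h_t(x)$ on $[0,\tau]\times K$ with $h_0=\mathrm{id}$ and all $h_t\in\Gamma$. Let $v$ be a smooth function on an open interval $J$, and let $\Phi^v_t$ be the flow of $\dot x=v(x)$. Call $v$ *admissible* if, for every compact interval $K\subset J$, there is $\tau>0$ such that $\Phi^v$ is a uniform limit of deformations on $[0,\tau]\times K$.

**Lemma 5.** *Every admissible $v$ satisfies $v'''=0$.*

*Proof.* Compose or invert approximating deformations on a slightly larger interval. This shows that the flow of an admissible field can be approximated in both time directions, on any compact rectangle where it is defined.

Consequently, admissibility is preserved by scalar multiples and by substitutions $v(ax+b)$, $a>0$. By Gronwall's inequality it is preserved by locally uniform convergence to a smooth limit. It is also preserved by sums and by brackets $[v,w]=vw'-wv'$, because
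$$\Phi_t^{v+w}=\lim_{M\to\infty}\big(\Phi^v_{t/M}\Phi^w_{t/M}\big)^M,\qquad
\Phi_t^{[v,w]}=\lim_{M\to\infty}\big(\Phi^w_{-\sigma}\Phi^v_{-\sigma}\Phi^w_{\sigma}\Phi^v_{\sigma}\big)^M,\quad\sigma=\sqrt{t/M},$$
uniformly on such rectangles. The fields $1$ and $x$ are admissible.

Suppose $v'''\not\equiv0$. After a shift and the subtraction of an affine field, $v(0)=v'(0)=0$ and $v'''(0)\ne0$. As $\lambda\downarrow0$,
$$\lambda^{-3}\big(v(2\lambda x)-4v(\lambda x)\big)\to\tfrac23v'''(0)x^3$$
locally uniformly on $\mathbb R$, so $x^3$ is admissible. Since $[1,x^3]=3x^2$ and $[x^2,x^j]=(j-2)x^{j+1}$, every monomial is admissible.

Fix $y\in\Delta_n$, let flows act coordinatewise, and put
$$\Psi(t_0,\dots,t_{n-1})=\Phi^{x^{n-1}}_{t_{n-1}}\cdots\Phi^{x}_{t_1}\Phi^{1}_{t_0}(y).$$
The differential of $\Psi$ at $0$ is a nonsingular Vandermonde matrix. Hence $\Psi$ is a diffeomorphism on $2B$ for some small closed ball $B$ centred at $0$.

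Replace the flows by approximating deformations. This gives a continuous $\tilde\Psi$ on $B$ with $T\circ\tilde\Psi=T(y)$, such that $\Psi^{-1}\tilde\Psi$ moves every point by less than half the radius of $B$. For $b\in\frac12B$, Brouwer's theorem gives a fixed point of $t\mapsto t-\Psi^{-1}\tilde\Psi(t)+b$. (This device is used in Goto's proof of Yamabe's theorem [12].) So $\tilde\Psi(B)\supset\Psi(\frac12B)$, and $T$ is constant near $y$. As $\Delta_n$ is connected, $T$ is constant, a contradiction. ∎

The next lemma extracts admissible fields from deformations with no smoothness.

**Lemma 6.** *Let $J$ be an open interval, let $z_m\to0$ be positive, and let $h^{(m)}$ be deformations whose domains eventually contain each compact $K\subset J$. Write the final map of $h^{(m)}$ as $x+w_m(x)$. Suppose that for each such $K$,*
$$\sup_t\sup_{x\in K}|h_t^{(m)}(x)-x|\to0,\qquad\int_K|w_m|=O(z_m).$$
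*Then along a subsequence $z_m^{-1}w_m(x)\,dx$ converges vaguely on $J$ to $P(x)\,dx$, where $P$ is a polynomial of degree at most two.*

*Proof.* Pass to a subsequence with a vague limit $\mu$. Let $\rho$ be a smooth probability density supported in $[-r,r]$. Locally uniformly on $J_r=\{x:[x-r,x+r]\subset J\}$,
$$v_m(x):=z_m^{-1}\int w_m(x+a)\rho(a)\,da\ \to\ v(x):=\int\rho(y-x)\,\mu(dy).$$
We show that the smooth function $v$ is admissible. Take compact intervals $K\subset\operatorname{int}K'\subset K'\subset J_r$, and $\tau>0$ such that $\Phi^v_t(K)\subset\operatorname{int}K'$ for $0\le t\le2\tau$.

Let $a_1,a_2,\dots$ be i.i.d. with density $\rho$. For $x\in K$ set
$$\xi_0=x,\qquad\xi_i=\xi_{i-1}+w_m(\xi_{i-1}+a_i),\qquad i\le\lceil\tau/z_m\rceil,$$
and stop on leaving $K'$. Each step applies an element of $\Gamma$, namely the final map of $h^{(m)}$ conjugated by a shift.

An increment has conditional mean $z_mv_m(\xi_{i-1})$. Its conditional second moment is at most
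$$\|\rho\|_\infty\,\sup|w_m|\int|w_m|=o(z_m),$$
with the supremum and integral taken over $K'+[-r,r]$. By Doob's inequality, the martingale part of $\xi$ tends to zero in probability, uniformly in $i$. Gronwall's inequality then gives
$$\max_i|\xi_i-\Phi^v_{iz_m}(x)|\xrightarrow{P}0.$$
In particular, the probability of stopping tends to zero.

Apply this, with the same $a_i$, to a fine finite grid in $K$ that includes its endpoints. The steps are increasing maps, so all other trajectories lie between grid trajectories. For large $m$, some realization of the $a_i$ therefore approximates the flow uniformly on $K$, to any prescribed accuracy. Fix such a realization, and interpolate each step by the corresponding conjugate of $h^{(m)}$. The result is a deformation uniformly close to $\Phi^v$ on $[0,\tau]\times K$.

Thus $v$ is admissible, and $v'''=0$ by Lemma 5. Letting $r\to0$ gives $\mu'''=0$ in the sense of distributions. ∎

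Now take $g\in\Gamma$ and an interior point of its domain. After affine changes of variable, this point is $0$, the map $g$ is defined near $[-4,4]$, and $g(4)-g(-4)\le1$. For $x\in[-4,4]$ and $|t|\le t_0$, with $t_0$ small, put
$$w_t(x)=g^{-1}(g(x)+t)-x,\qquad Z_t(r)=\int_{-r}^rw_t(x)\,dx.$$
The maps $x+w_t(x)$ lie in $\Gamma$. Moreover $w_t$ increases with $t$ and tends uniformly to $0$ as $t\to0$. To obtain a nonzero limit from Lemma 6, we must prevent the mass of $w_t$ from escaping to the ends of the interval.

**Lemma 7.** *There is $C$ such that $Z_t(2)\le CZ_t(1)$ for all small $t>0$.*

*Proof.* We first find $\eta\in(0,1/6)$ such that, for $0<t\le t_0$, $r\in[1,3]$ and $0<\ell\le\eta$,
$$Z_t(r)\le\ell^3\ \text{ and }\ Z_t(r-\ell)\le\tfrac12Z_t(r)\quad\Longrightarrow\quad Z_t(r+\ell/2)>2Z_t(r). \tag{3}$$
Otherwise there is a sequence of counterexamples $(t,r,\ell)$ with $\ell\to0$. One of the intervals $[r-\ell,r]$ and $[-r,-r+\ell]$ contributes at least $Z_t(r)/4$ to $Z_t(r)$. Suppose that along a subsequence it is the first; the second case is treated in the same way at $-r$. Put
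$$\tilde w(x)=\ell^{-1}w_t(r+\ell x),\qquad z=\ell^{-2}Z_t(r)\le\ell.$$
Then
$$\int_{-1}^0\tilde w\ge z/4,\qquad\int_{-1/\ell}^{1/2}\tilde w\le2z.$$
Since $x+\tilde w(x)$ is increasing, $\tilde w(x+u)\ge\tilde w(x)-u$ for $u>0$. Together with $z\to0$, this shows that $\tilde w\to0$ locally uniformly on $(-\infty,1/2)$.

The displacements at earlier times lie between $0$ and $\tilde w$, so Lemma 6 applies. It yields a nonnegative polynomial whose integral over $(-\infty,1/2)$ lies in $[1/4,2]$. This is impossible, which proves (3).

Take $t$ so small that $Z_t(4)\le\eta^3$, and drop the index $t$. Define $r_j$ by $Z(r_j)=2^jZ(1)$ for as long as $2^jZ(1)\le Z(4)$. This is a finite sequence. Put $d_j=r_j-r_{j-1}$.

Suppose that $r_j\le2$ and $d_j\le\eta$ for some $j\ge1$. Whenever $r_i\le3$ and $d_i\le\eta$, we may apply (3) with $\ell=\max(d_i,Z(r_i)^{1/3})$. It shows that $r_{i+1}$ exists, that $d_{i+1}\le\eta$, and that
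$$2d_{i+1}\le d_i+Z(r_i)^{1/3}.$$
The geometric sum $\sum_iZ(r_i)^{1/3}$ is at most $5\eta$. Summing from $j$ therefore gives $r_{i+1}-r_j\le6\eta<1$. By induction the sequence never ends, a contradiction.

Hence $d_j>\eta$ whenever $r_j\le2$, and $Z(2)\le2^{1+1/\eta}Z(1)$. ∎

**A Lipschitz bound for $g$.** By Lemmas 6 and 7 there are $t_m\downarrow0$ such that, with $z_m=Z_{t_m}(2)$,
$$z_m^{-1}w_{t_m}\to Q\quad\text{vaguely on }(-2,2).$$
Here $Q$ is a nonzero polynomial of degree at most two, nonnegative on $(-2,2)$.

For $t>0$ and a compact interval $K\subset(-2,2)$,
$$\int_Kw_t=\operatorname{area}\{(x,x'):x\in K,\ 0<g(x')-g(x)<t\}. \tag{4}$$
Let $K^+\subset[-2,2]$ be an interval containing $K$ in its interior, and let $N\ge1$ be an integer. For all small $t>0$,
$$\int_K|w_{-t}|\le\int_{K^+}w_t,\qquad\int_Kw_t\le2(N+1)\int_{K^+}w_{t/N}. \tag{5}$$
The first inequality follows by exchanging $x$ and $x'$ in (4). For the second, let $q_i$ be the lengths of those cells $g^{-1}([it/N,(i+1)t/N))$ that lie in $K^+$. The area in (4) is at most
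$$\sum_i\sum_{l=0}^Nq_iq_{i+l}\le(N+1)\sum_iq_i^2.$$
On the other hand, pairs lying in a common cell give $\int_{K^+}w_{t/N}\ge\frac12\sum_iq_i^2$.

Fix $x_0\in(-1,1)$. Conjugating the dilations about $g(x_0)$ by $g$ gives maps in $\Gamma$ with displacement
$$\hat w_t(x)=w_{t(g(x)-g(x_0))}(x).$$
For $t>0$ this has the sign of $x-x_0$ and lies between $w_{-t}$ and $w_t$. By (5), $\int_{-1}^1|\hat w_{t_m}|\le2z_m$ for large $m$.

By Lemma 6, along a subsequence $z_m^{-1}\hat w_{t_m}\to P$ vaguely on $(-1,1)$, where $\deg P\le2$, $\int_{-1}^1|P|\le2$ and $P(x_0)=0$. Therefore $|P(x)|\le C_0|x-x_0|$ on $[-1,1]$, with an absolute constant $C_0$.

Let $x_0<x_1<1$ and $N=\lceil1/(g(x_1)-g(x_0))\rceil$. To the right of $x_1$ we have $\hat w_t\ge w_{t/N}$. Passing to the limit in (5), and shrinking $K^+$ to $K$, gives $Q\le2(N+1)P$ on $[x_1,1)$. Since $N\le2/(g(x_1)-g(x_0))$,
$$Q(x_1)\big(g(x_1)-g(x_0)\big)\le8C_0(x_1-x_0).$$
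The polynomial $Q$ does not depend on $x_0$ or $x_1$. So $g$ is locally Lipschitz on $(-1,1)$ away from the zeros of $Q$.

**Final steps.** The last conclusion applies near every interior point of the domain of $g$, and also to $g^{-1}$. Hence $g$ is locally bi-Lipschitz on $(-1,1)$ outside a finite set. On compact intervals avoiding that set,
$$\frac{w_t}t\to\frac1{g'},\qquad\frac{\hat w_t}t\to\frac{g-g(x_0)}{g'}$$
boundedly and almost everywhere. Comparing with the vague limits, we find that $z_m/t_m\to\zeta\in(0,\infty)$ and
$$1/g'=\zeta Q,\qquad(g-g(x_0))/g'=\zeta P\qquad\text{a.e. on }(-1,1).$$

By continuity, $g$ is the rational function $g(x_0)+P/Q$, and its derivative is $1/(\zeta Q)$. The derivative of a rational function has no simple complex pole. So $Q$ is constant or has a double root, and $g$ is Möbius on $(-1,1)$. Being Möbius near each interior point, $g$ is Möbius on its whole domain. ∎

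### 4.2 Proof of Theorem 2

Write $U_0=U_{F_0}$, $V_0=V_{F_0}$ and $a=(1-F_0)/F_0'$. Condition (1) says that $a'\to\gamma$. Since $U_0'=a(U_0)$, we obtain
$$0<V_0'(s)\to\gamma,\qquad(\ln V_0')'=a'(U_0)-V_0'\to0. \tag{6}$$
For $G\in\hat A_0$, $H\in\hat A_1$ and all sufficiently large $s<s'$,
$$\begin{aligned}V_G(s')-V_G(s)&\le V_0(s')-V_0(s),\\ V_H(s')-V_H(s)&\ge(1+\delta)\big(V_0(s')-V_0(s)\big).\end{aligned}\tag{7}$$
The second inequality follows by summing $C_\delta(F_0,H)$ over a partition of $[s,s']$ and letting its mesh tend to zero.

Below, $E$ and $E_i$ are independent standard exponential variables. Represent the sample as $X_i=U_F(E_i)$. The variable $E_{(n-k)}$ has mean $\sum_{j=k+1}^n1/j$ and variance at most $1/k$. Hence, for any deterministic $s=s(n)\in[1,\frac45\ln n]$,
$$X[s]=U_F(s+o_P(1)). \tag{8}$$

**Part (a).** Choose levels $l_1<l_2<l_3=\frac12\ln n$ such that $l_1\to\infty$ and $b_n=V_0(l_2)-V_0(l_1)\to\infty$. Put
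$$S_n=\ln\frac{X[l_2]-X[1]}{X[l_1]-X[1]}.$$
Since $X[1]=O_P(1)$, we have $S_n=\ln(X[l_2]/X[l_1])+o_P(1)$. By (6)–(8),
$$S_n\le b_n+o_P(1)\ \text{ on }\hat A_0,\qquad S_n\ge(1+\delta)b_n+o_P(1)\ \text{ on }\hat A_1.$$
Selecting $\hat A_1$ when $S_n>b_n+1$ is therefore consistent.

**Part (b).** In addition, let $l_2$ grow so slowly that
$$L(l_3-1)-V_0(l_2)\to\infty,\qquad V_0(l_3)-V_0(l_2)\to\infty.$$
On $A_0$ we have $V_G\le V_0+O(1)$, so the first condition gives $X[l_3]/X[l_2]\to\infty$ in probability. On $\hat A_1$ the same follows from the second condition and (7). Thus
$$\chi(X[1],X[l_1],X[l_2],X[l_3])=S_n+o_P(1),$$
and this Möbius-free statistic can replace $S_n$.

**Part (d).** We assume only that $\beta_n\to1$ on $\hat A_1^*$ along an infinite set $\mathcal N$ of sample sizes. The construction is a diagonal argument of the kind familiar from [7].

By (6), choose $\tau_1>0$ and $\lambda>0$ such that $0<V_0'\le\lambda/2$ and $(\ln V_0')'\ge-\lambda$ on $[\tau_1,\infty)$. We build a continuous strictly decreasing function $D$, starting with $D(s)=e^{-s}$ on $[0,\tau_1]$.

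Suppose $D$ is defined on $[0,\tau_j]$. Write $D(\tau_j)=c_j+\eta_j$, with $c_j,\eta_j>0$ and $\lambda\eta_j/c_j\le V_0'(\tau_j)$. Let $D_j=D$ on $[0,\tau_j]$, and
$$D_j(s)=c_j+\eta_je^{-\lambda(s-\tau_j)},\qquad s\ge\tau_j.$$
For $s>\tau_j$,
$$-D_j'(s)/D_j(s)\le V_0'(\tau_j)e^{-\lambda(s-\tau_j)}\le V_0'(s).$$

The positive variable $1/(D_j(E)-c_j)$ has $V'=\lambda$ eventually, so its cdf lies in $\hat A_1$, with $\delta=1$. Hence the cdf $H_j$ of $-D_j(E)$ lies in $\hat A_1^*$. Choose $n_j\in\mathcal N$, $n_j\ge j$, with $\beta_{n_j}(H_j)\ge1-1/j$. Then choose $\tau_j'\ge\tau_j+1$ with $n_je^{-\tau_j'}\le1/j$.

Set $D=D_j$ on $[\tau_j,\tau_j']$. Continue by $-D'/D=V_0'$ until $D$ has halved, and call that point $\tau_{j+1}$.

The resulting $D$ tends to $0$, and $(-\ln D)'\le V_0'$ beyond $\tau_1$ except at isolated points. So the cdf of $1/D(E)$ lies in $\hat A_0$, and the cdf $G$ of $-D(E)$ lies in $\hat A_0^*$. The samples $-D(E_i)$ and $-D_j(E_i)$, $i\le n_j$, coincide with probability at least $1-1/j$. Therefore $\beta_{n_j}(G)\ge1-2/j$.

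**Part (c).** By Theorem 1, $\varphi_n$ is Möbius-free for $n$ in an infinite set $\mathcal N$. For these $n$, the value of $\beta_n$ is the same for a positive variable $Y$ and for $x^*-1/Y$. The claim follows from the construction just given. ∎

### 4.3 Proof of Theorem 3

**Part (b).** Write $x_i=e^{y_i}$. Direct integration shows that the function (2) satisfies
$$\chi(x_1^p,\dots,x_4^p)=\frac p2\int_{y_2}^{y_3}\Big(\coth\frac{p(y-y_1)}2+\coth\frac{p(y_4-y)}2\Big)dy.$$
On $(0,\infty)$, the function $u\coth u$ increases and $\coth u$ decreases. So $\chi(x^p)$ increases in $p$ while $\chi(x^p)/p$ decreases, and
$$|\ln\chi(x^p)-\ln\chi(x)|\le|\ln p|. \tag{9}$$
This is an elementary analogue of the quasi-invariance of conformal moduli [4]. It gives $\varepsilon_n\le c/\ln\ln n$.

Let $\chi_n$ be the value of $\chi$ in the definition of $\hat\vartheta_n$. On $\mathcal L_0$, (8) gives $X[is_n]/U_F(s_n)\to i^\theta$ in probability. Hence $\chi_n$ has a finite positive limit.

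On $\mathcal L_\vartheta$ with $\vartheta>0$, (8) gives $\ln X[is_n]/V_F(s_n)\to i^\vartheta$ in probability. The ratios $X[(i+1)s_n]/X[is_n]$ then tend to infinity, so
$$\chi_n=\big(3^\vartheta-2^\vartheta+o_P(1)\big)V_F(s_n).$$
Since $\ln V_F(s)/\ln s\to\vartheta$, we conclude that
$$\hat\vartheta_n\xrightarrow{P}\vartheta\quad\text{on }\mathcal L_\vartheta,\ \vartheta\ge0. \tag{10}$$
This proves (b). The same calculation shows that the error in (10) is $O_P(1/\ln\ln n)$ on $\mathcal L_0$ and on $\mathcal{RV}$.

For part (a), put $\kappa=\vartheta_1-\vartheta_0$. We obtain $H$ from a null distribution by composing infinitely many affine maps and powers. Along a subsequence, a sample of size $n$ will detect only an initial part of this composition, for which $\sum|\ln p|=(\kappa+o(1))\ln\ln n$.

**The elementary map.** For $p>1$ let
$$\psi_p(z)=\ln\frac{(1+e^z)^p-1}{p}.$$
With $u=e^z$, we have $pu\le(1+u)^p-1\le pu(1+u)^{p-1}$. Therefore
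$$0\le\psi_p(z)-z\le(p-1)e^z,\qquad0\le\ln\psi_p'(z)\le(p-1)e^z. \tag{11}$$
Also $p/\psi_p'(z)=1+u^{-1}\big(1-(1+u)^{1-p}\big)$, and
$$0\le1-(1+u)^{1-p}\le(p-1)\ln(1+u)\le(p-1)\sqrt u.$$
Hence
$$0\le\ln p-\ln\psi_p'(z)\le(p-1)e^{-z/2}. \tag{12}$$

**The composition.** Let $p_i=(1+1/i)^\kappa$, so that $p_i-1\le C/i$ with $C=C(\kappa)$. Let $2\le r_1\le r_2\le\cdots$ tend to infinity; this sequence is chosen at the end. Define
$$Y_0(\sigma)=\int_0^\sigma(1+e^u)^{\vartheta_0}du,\qquad y_i=Y_{i-1}(\ln i),$$
$$Y_i(\sigma)=y_i+r_i^{-1}\psi_{p_i}\big(r_i(Y_{i-1}(\sigma)-y_i)\big).$$
Let $G_i$ be the cdf of $W_i=\exp Y_i(\ln E)$. Then $G_0\in\mathcal L_{\vartheta_0}$; for $\vartheta_0=0$ it is the standard exponential cdf.

With $b_i=e^{r_iy_i}$,
$$W_i^{r_i}=\frac{b_i}{p_i}\Big(\big(1+W_{i-1}^{r_i}/b_i\big)^{p_i}-1\Big).$$
Thus $W_N$ is obtained from $W_0$ by affine maps and by the powers
$$r_1,\ p_1,\ r_2/r_1,\ p_2,\ \dots,\ r_N/r_{N-1},\ p_N,\ 1/r_N,$$
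each applied to a positive variable. Affine maps do not change $\beta_n$, so
$$|\beta_n(G_N)-\beta_n(G_0)|\le\varepsilon_n\big(\kappa\ln(N+1)+2\ln r_N\big). \tag{13}$$

**The tail of the limit.** By (11), $Y_i'\ge Y_{i-1}'\ge1$. Put $s=e^\sigma$. The argument of $\psi_{p_i}$ has the sign of $\ln(s/i)$, and its absolute value is at least $r_i|\ln(s/i)|$. By (11), for $s\le i$,
$$0\le Y_i-Y_{i-1}\le\frac Ci\Big(\frac si\Big)^{r_i},\qquad0\le\ln\frac{Y_i'}{Y_{i-1}'}\le\frac Ci\Big(\frac si\Big)^{r_i}. \tag{14}$$
By (12), for $s>i$,
$$0\le\ln p_i-\ln\frac{Y_i'}{Y_{i-1}'}\le\frac Ci\Big(\frac is\Big)^{r_i/2}.$$
It follows that $Y_i$ converges in $C^1$ on compact sets to a function $Y$ with $Y'\ge1$. Moreover,
$$\Big|\ln\frac{Y'(\sigma)}{Y_0'(\sigma)}-\kappa\ln\lceil s\rceil\Big|\le C\sum_{i\ge1}\frac1i\min\Big(\frac si,\frac is\Big)^{r_i/2}.$$

For any $R>1$, all but finitely many $r_i$ exceed $2R$. As $s\to\infty$, the upper limit of the last sum is therefore at most
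$$\int_0^\infty\min(u,1/u)^R\,\frac{du}u=\frac2R.$$
So the sum tends to zero, and $Y'(\ln s)\sim s^{\vartheta_1}$.

Let $H$ be the cdf of $\exp Y(\ln E)$. Then $V_H'(s)\sim s^{\vartheta_1-1}$, and $H\in\mathcal L_{\vartheta_1}$. If $\vartheta_1=1$, then $V_H'\to1$, so $u_H$ is regularly varying with index $1$ and $H\in\mathcal{RV}$.

**The choice of $r_i$.** Fix $N$ and $r_1,\dots,r_N$. By (14), on $(-\infty,\ln N]$ both $Y-Y_N$ and $\ln(Y'/Y_N')$ lie between $0$ and
$$C\sum_{i>N}i^{-1}(N/i)^{r_{N+1}}.$$
This bound tends to zero as $r_{N+1}\to\infty$, whatever the later $r_i$ are.

The density of $Y(\ln E)$ then converges pointwise to that of $Y_N(\ln E)$ on $(-\infty,Y_N(\ln N))$. The latter law gives this interval probability $1-e^{-N}$. Apply dominated convergence to the positive part of the latter density minus the former. It gives a threshold, depending only on $N,r_1,\dots,r_N$, such that
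$$d_{TV}(H,G_N)\le2e^{-N} \tag{15}$$
whenever $r_{N+1}$ exceeds it.

Start with $N_0=0$ and $R_1=2$. Given $N_{j-1}$ and $R_j$, choose $n_j$ so that
$$N_j:=\lceil2\ln n_j\rceil>N_{j-1},\qquad\varepsilon_{n_j}\ln\ln n_j\le c+\frac1j,\qquad\ln R_j\le\frac{\ln\ln n_j}j.$$
Set $r_i=R_j$ for $N_{j-1}<i\le N_j$. Then take $R_{j+1}\ge R_j+1$ large enough to ensure (15) for $N=N_j$.

The distance between the laws of samples of size $n_j$ from $H$ and $G_{N_j}$ is at most $2n_je^{-N_j}\le2/n_j$. By (13),
$$\beta_{n_j}(H)\le\beta_{n_j}(G_0)+\varepsilon_{n_j}\big(\kappa\ln(N_j+1)+2\ln R_j\big)+\frac2{n_j}\le\alpha+c\kappa+o(1).$$
This proves (a). ∎

### 4.4 Proof of Corollary 4

Suppose that $c=\liminf e_n\ln\ln n$ is finite. Choose indices with $c(\vartheta_1-\vartheta_0)<1$, taking $\vartheta_0=0$ for the first pair and $0<\vartheta_0<\vartheta_1=1$ for the second. Theorem 3(a) with $\alpha=0$ rules out consistency.

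Conversely, suppose that $e_n\ln\ln n\to\infty$, and put $c_n=\min(e_n\ln\ln n,\sqrt{\ln\ln n})$. For the two pairs use, respectively,
$$\varphi_n=[c_n\hat\vartheta_n]_0^1,\qquad\varphi_n=[1+c_n(\hat\vartheta_n-1)]_0^1.$$
Both are Möbius-free, and $\varepsilon_n\le e_n$ by (9). We have $c_n\to\infty$ and $c_n=o(\ln\ln n)$. Consistency follows from (10) and the error bound stated after it. ∎
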